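\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\Fu}{\overline{F}}
\newcommand{\Fl}{\underline{F}}

\begin{document}
\title{Optimal Features and Fundamental Limits\\ of Maximum Entropy Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum entropy classifiers turn the expectations of a feature mapping into a classification rule and a bound on its risk. This paper determines which features give the best bounds, and what can be learned from expectations at all. The results concern binary attributes and allow exact expectations of arbitrary, unbounded features. We first prove that low-order marginals are optimal when the relevant attributes are unknown and have a smoothed distribution. For general entropies and arbitrary labels, the bound that polynomially many features give on average is matched by marginals of constant order, estimated from polynomially many samples. We then characterize the distribution-free case. A symmetric family of labelings can be learned from polynomially many expectations, by any method, if and only if it consists of decision trees of bounded depth. For such families, maximum entropy also succeeds under arbitrary label noise and certifies its own risk.
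\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} maximum entropy principle converts a list of expectations into a decision and a guarantee \cite{Jay,GD}. Mazuelas, Shen, and P\'erez \cite{MSP} developed it for supervised classification with general entropy functions. Their minimax risk classifiers (MRCs) have risk at most the maximum entropy of the distributions that agree with the observed expectations. More samples reduce this bound only down to the \emph{smallest maximum entropy}, which corresponds to exact expectations. That value is determined by the feature mapping, and the principle does not say how to choose it.

Existing techniques use low-order marginals \cite{GT,EMG,RFT}, thresholds \cite{MSP}, or kernels \cite{MRG}. Characteristic kernels give universal consistency \cite{MRG}, but consistency does not compare feature mappings of a given size. Techniques that also fix the distribution of the instances, such as logistic regression, need few features \cite{FT,MSP}. However, their uncertainty sets exclude the true distribution, so their maximum entropy is not a risk bound.

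Limits on learning from expectations have been studied through non-adaptive statistical queries \cite{Kea,KLNRS}. Exponential lower bounds are known for linear classifiers \cite{DanF,DagF}. Agnostic learning has been characterized by a matrix norm in \cite{ENP}, where the noiseless case is left open. These results use bounded features and inexact expectations. They do not bound the smallest maximum entropy, for which features with a very large range can be useful (Section~\ref{sec-ex}).

This paper compares MRCs based on marginals with all other feature mappings and, in the distribution-free case, with all other ways of using expectations. The main contributions are as follows.
\begin{itemize}
\item We prove that marginals of constant order match every feature mapping of polynomial size, for smoothed distributions whose relevant attributes are unknown. The competing mapping may be designed for the distribution and the loss (Theorem~\ref{th-opt}).
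\item We prove that the number of expectations needed by any method to learn a labeling is exponential in a power of its decision tree depth (Theorem~\ref{th-tree}).
\item We deduce that, for symmetric families, noiseless learning from exact expectations, learning from non-adaptive statistical queries, and agnostic learning by MRCs with performance guarantees are equivalent (Corollary~\ref{cor}).
\item We develop a technique that transfers bounds from arbitrary features to polynomials with no control on the norm of the parameters (Lemma~\ref{lem-transfer}).
\end{itemize}

\emph{Notation:} $[s]=\{1,\ldots,s\}$; $\I\{\cdot\}$ is the indicator function; $\Delta(\cdot)$ is the set of distributions on a finite set. A \emph{subcube} of $\{\pm1\}^r$ is obtained by fixing some coordinates. A function on a subcube is written $g=\sum_S\widehat g(S)\chi_S$, where $S$ ranges over sets of free coordinates and $\chi_S(z)=\prod_{i\in S}z_i$. Its part of degree at most $k$ is $g^{\le k}$, and $\|g\|=\sum_S|\widehat g(S)|$. Finally, $z^B$ is $z$ with the signs in $B$ reversed.

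\section{Theoretical framework}
This section recalls the dual form of the maximum entropy, defines MRCs based on marginals, and describes how feature mappings are compared.

\subsection{Maximum entropy bounds and certificates}
Instances belong to $\X=\{\pm1\}^d$ and labels to a finite set $\Y$. A rule $\h$ assigns a distribution $\h(\cdot|x)\in\Delta(\Y)$ to each instance. Its loss is $\ell(\h,(x,y))=L(\h(\cdot|x),y)$, where $L$ is nonnegative, and is convex and lower semi-continuous in its first argument. We assume that for each $\epsilon>0$ there is $M(\epsilon)\ge1$ such that every $\q\in\Delta(\Y)$ admits $\q'\in\Delta(\Y)$ with
\begin{equation}\label{trunc}
L(\q',y)\le\min\{L(\q,y),M(\epsilon)\}+\epsilon\quad\text{for all }y.
\end{equation}
Bounded losses satisfy \eqref{trunc}, including the 0-1-loss $1-\q(y)$. So do the log-loss and all the $\alpha$-losses in \cite{MSP}: it suffices to mix $\q$ with a small amount of the uniform distribution.

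Let $\ell(\h,\p)$ be the expected loss under $\p$, and $R_\ell(\h)$ that under the true distribution $\p^*$. The entropy of $\p$ is $H_\ell(\p)=\min_\h\ell(\h,\p)$, and $H_\ell(\U)=\max_{\p\in\U}H_\ell(\p)$. An MRC for a convex compact set $\U$ minimizes $\max_{\p\in\U}\ell(\h,\p)$, and this minimum equals $H_\ell(\U)$ \cite[Theorem~1]{MSP}. For a feature mapping $\Phi:\X\times\Y\to\mathbb R^m$, let
$$\U_\Phi(\p)=\{\p'\in\Delta(\X\times\Y):\ \E_{\p'}\Phi=\E_\p\Phi\}.$$
The smallest maximum entropy is $H_\ell(\U_\Phi(\p^*))$.

We call $f:\X\times\Y\to\mathbb R$ a \emph{certificate} if some rule $\h$ satisfies $\ell(\h,(x,y))\le f(x,y)$ for all $x,y$. Certificates are nonnegative. The dual problem of \cite[Theorem~2]{MSP} can be written as
\begin{equation}\label{dual}
H_\ell(\U_\Phi(\p))=\inf\{\E_\p f:\ f=\boldsymbol\mu^{\mathrm T}\Phi+\nu\text{ is a certificate}\}.
\end{equation}
Indeed, every such certificate bounds the worst-case loss of its rule. Conversely, \eqref{trunc} turns an MRC into a nearly optimal rule with finite losses, and linear programming duality provides its certificate.

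\subsection{MRCs given by marginals}
Let $\Phi_k$ have components $\I\{y=y'\}\chi_S(x)$ for $y'\in\Y$ and $|S|\le k$. Its expectations specify the joint distribution of the label with every $k$ attributes. It has $m_k\le|\Y|(d+1)^k$ components.

Given $n$ independent samples and $\delta\in(0,1)$, let $\U_{k,n}$ be the set of distributions whose expectations of $\Phi_k$ are within
$$\lambda_n=\sqrt{2\log(2m_k/\delta)/n}$$
of the sample averages. Let $\h_{k,n}$ be an MRC for $\U_{k,n}$. This is the method of \cite{MSP} with features $\Phi_k$. By Hoeffding's inequality, $\p^*\in\U_{k,n}$ with probability at least $1-\delta$. In that case, every certificate $f$ of degree at most $k$ in $x$ satisfies
\begin{equation}\label{finite}
R_\ell(\h_{k,n})\le H_\ell(\U_{k,n})\le\E_{\p^*}f+2\lambda_n\sum_{y}\|f(\cdot,y)\|.
\end{equation}

\subsection{Unknown relevant attributes}
If $\p^*$ were known, the loss of a nearly optimal rule would be a nearly optimal single feature. Hence, a comparison of feature mappings must leave something unknown. We leave unknown only the positions and signs of the relevant attributes.

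\begin{definition}
Let $\Z=\{\pm1\}^r$. A \emph{placement} is a map $w:\X\to\Z$ of the form $w(x)=(\sigma_1x_{j_1},\ldots,\sigma_rx_{j_r})$, with distinct indices $j_i$ and signs $\sigma_i$. For $\p\in\Delta(\Z\times\Y)$, the distribution $\p_w$ is obtained by drawing $(z,y)$ from $\p$ and then $x$ uniformly subject to $w(x)=z$. The \emph{average bound} of $\Phi$ is
$$\overline H_\ell(\Phi,\p)=\E_w\,H_\ell(\U_\Phi(\p_w))$$
where $w$ is a uniformly random placement.
\end{definition}

\begin{definition}
A distribution on $\Z$ is \emph{$\rho$-smoothed} if it is obtained from an arbitrary distribution by replacing each coordinate, independently with probability $\rho$, by a uniform sign.
\end{definition}

Smoothing will be required only of the instances. Their labels may be deterministic.

\subsection{Example}\label{sec-ex}
Let $N(x)$ be the integer whose binary digits are given by $x$, let $\Y=\{0,1\}$, and for $A>1$ let
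$$\Phi(x,y)=\big[\I\{y=0\}A^{N(x)},\ \I\{y=1\}A^{-N(x)}\big]^{\mathrm T}.$$
For each integer $\theta$, the rule $\I\{N(x)\ge\theta\}$ has the certificate $f(x,0)=A^{N(x)-\theta}$, $f(x,1)=A^{\theta-1-N(x)}$. If this rule gives the labels, the maximum 0-1-entropy is at most $1/A$ for every distribution of the instances.

Thus, two features handle $2^d$ labelings, including the conjunction of all $d$ attributes. They do so through certificates that are enormous on pairs of probability zero. The results below must account for such certificates, and the example shows that they need the symmetry given by placements.

\section{Optimality of marginals for general entropies}
This section shows that marginals give the best bounds among feature mappings of polynomial size, and presents the technique used throughout the paper.

\subsection{Performance guarantees relative to arbitrary features}
\begin{theorem}\label{th-opt}
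There is an absolute constant $C$ with the following property. Fix $\Y$, a loss, an integer $\kappa\ge1$, and $\rho,\epsilon\in(0,1]$. There are $d_0$ and
$$k\le\big(2\kappa|\Y|M(\epsilon/4)/(\rho\epsilon)\big)^{C\kappa}$$
such that the following holds whenever $d\ge d_0$, $r$ divides $d$, and $r\le d^{1/5}$.

Let $\p\in\Delta(\Z\times\Y)$ have a $\rho$-smoothed marginal on $\Z$, and let $\Phi$ be any feature mapping with $m\le d^\kappa$ components. If $\p^*=\p_w$ for any placement $w$ and $n\ge d^{C\kappa}\log(2/\delta)$, then with probability at least $1-\delta$
$$R_\ell(\h_{k,n})\le H_\ell(\U_{k,n})\le\overline H_\ell(\Phi,\p)+\epsilon.$$
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd-opt}.
\end{IEEEproof}

\begin{remark}
The order $k$ does not depend on $r$, $d$, or $\p$. The competing mapping $\Phi$ may depend on $\p$ and on the loss, may take values of any magnitude, and receives exact expectations. The MRC on the left uses fixed features and a polynomial sample. Since the result holds for each $\Phi$, it also covers random features of polynomial size.
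\end{remark}

The order can be made small when every pair has non-negligible probability. In that case neither smoothing nor the restriction on $r$ is needed.

\begin{theorem}\label{th-floor}
For each loss and $\epsilon\in(0,1]$ there is $C'$ with the following property. Let $d=rs$ with $s\ge2$, and let $\p(z,y)\ge\beta2^{-r}>0$ for all $z,y$. If $\Phi$ has $m\ge1$ components and $k\ge2\log_s(C'm/\beta)$, then every placement $w$ satisfies
$$H_\ell(\U_{\Phi_k}(\p_w))\le\overline H_\ell(\Phi,\p)+\epsilon.$$
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd-opt}.
\end{IEEEproof}

The factor $2$ cannot be reduced below $1$. For a noisy parity of $r$ uniform attributes, with $r$ fixed, $O(d^r)$ features attain the Bayes risk, while marginals of order less than $r$ are consistent with random labels.

\subsection{From arbitrary certificates to polynomials}\label{sec-transfer}
Let $d=rs$ and arrange the attributes in $r$ groups, writing $x=(x_{i,j})_{i\in[r],j\in[s]}$. Let $\W$ be the set of \emph{grouped placements} $w(x)=(\sigma_ix_{i,j_i})_{i\in[r]}$. If $w\in\W$ and $x\in\X$ are uniform and independent, then $z=w(x)$ is uniform. Moreover, $z$ is independent of $w$, and $z$ is independent of $x$.

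Choosing one certificate in \eqref{dual} for each placement gives, for each label, a nonnegative matrix $F(w,x)$ of rank at most $m+1$. For such a matrix define
$$\Fu(z)=\E\{F(w,x)\,|\,w(x)=z\},\qquad\Fl(z)=\E\{\min\{F(w,x),1\}\,|\,w(x)=z\}.$$
The function $\Fu$ determines the value of the bound. For losses at most one, the functions $\Fl$ still form a certificate. We therefore look for a polynomial of low degree between the two.

\begin{lemma}\label{lem-transfer}
Let $F:\W\times\X\to[0,\infty)$ have rank at most $m$. For every $T>0$ and every subcube $Q\subseteq\Z$ there is $g:Q\to\mathbb R$ such that
\begin{equation}\label{transfer}
0\le g\le\Fu,\qquad g\ge\Fl-\frac{2\widehat g(\emptyset)}{T},\qquad\sum_Ss^{|S|/2}|\widehat g(S)|\le mT.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose first that $Q=\Z$. Maximize
$$\E\log\xi(w)+\E\log\zeta(x)-\frac1T\E\{\xi(w)F(w,x)\zeta(x)\}$$
over functions $\xi,\zeta$ with values in $(0,1]$. The maximum is attained because the objective tends to $-\infty$ when any value tends to zero. Let $G(w,x)=\xi(w)F(w,x)\zeta(x)$ at a maximizer.

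Optimality in $\xi(w)$ gives $\xi(w)=\min\{1,T/\E_x\{F(w,x)\zeta(x)\}\}$. Hence, every row of $G$ has mean at most $T$, with equality if $\xi(w)<1$. The same holds for the columns. In particular, each of the events $\xi(w)<1$ and $\zeta(x)<1$ has probability at most $\E G/T$.

Define $g(z)=\E\{G\,|\,w(x)=z\}$, so that $\widehat g(\emptyset)=\E G$. The first claim follows from $0\le G\le F$. The second follows from
$$G\ge\min\{F,1\}-\I\{\xi<1\}-\I\{\zeta<1\}$$
because $z$ is independent of each of $w$ and $x$.

For the third claim, regard $G$ as an operator between the $L^2$ spaces of the uniform distributions. It is nonnegative with row and column means at most $T$, so its norm is at most $T$ by Schur's test. Its rank is at most $m$, so its trace norm is at most $mT$. For $S\subseteq[r]$ and $t\in[s]^S$ let
$$\varphi_{S,t}(w)=s^{|S|/2}\prod_{i\in S}\sigma_i\I\{j_i=t_i\},\qquad\psi_{S,t}(x)=\prod_{i\in S}x_{i,t_i}.$$
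Both families are orthonormal, and $s^{|S|/2}\chi_S(w(x))=\sum_t\varphi_{S,t}(w)\psi_{S,t}(x)$. Therefore,
$$\sum_Ss^{|S|/2}|\widehat g(S)|\le\sum_{S,t}|\langle\varphi_{S,t},G\psi_{S,t}\rangle|\le mT.$$

For a general $Q$, fix the parts of $w$ and $x$ in the groups whose coordinates are fixed by $Q$, consistently with $Q$. Apply the previous case to the resulting submatrix, and average over all such choices. Given $w(x)=z\in Q$, the choice is uniform and independent of the remaining groups. The inequalities in \eqref{transfer} are preserved by averaging, which completes the proof.
\end{IEEEproof}

The last inequality in \eqref{transfer} gives
\begin{equation}\label{tail}
|g-g^{\le k}|\le mTs^{-(k+1)/2}.
\end{equation}
If $\widehat g(\emptyset)$ is much smaller than $T$, this yields the desired polynomial. Otherwise, $g$ is a large minorant of $\Fu$ with rapidly decaying coefficients. We then locate subcubes on which $\Fu\ge1$ almost always, use the constant $1$ there, and start again on the others. The next result states the outcome.

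\begin{proposition}\label{prop}
Let $\kappa\ge1$ be an integer and $\rho,\epsilon\in(0,1]$. There are $k\le(2\kappa/(\rho\epsilon))^{O(\kappa)}$ and $s_0$ such that the following holds for $s\ge s_0$ and $r\le s^{1/4}$. For every nonnegative $F$ of rank at most $s^\kappa$ and every $\rho$-smoothed distribution $\pi$, there is $f:\Z\to\mathbb R$ of degree at most $k$ with
$$f\ge\Fl\ \text{ on }\Z,\qquad\E_\pi(f-\Fu)_+\le\epsilon,\qquad\|f\|\le s^{26\kappa}.$$
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{apd-prop}.
\end{IEEEproof}

\section{Distribution-free learning from expectations}
This section allows every distribution of the instances and every method that uses expectations, whether or not it provides a bound. We take $\Y=\{0,1\}$ and the 0-1-loss.

\subsection{Number of expectations required by a labeling}
For $c:\{\pm1\}^r\to\{0,1\}$, let $\C_d(c)$ consist of the labelings $c\circ w$ and $1-c\circ w$ for all placements $w$. A distribution is \emph{realizable} by a set of labelings if its labels are given by one of them. Let $D(c)$ be the least depth of a decision tree that computes $c$ by querying one attribute at each node.

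A \emph{learner from expectations} consists of a feature mapping $\Phi$ and an arbitrary function from $\mathbb R^m$ to classification rules. It receives the exact vector $\E_{\p^*}\Phi$. Its \emph{error} is the supremum of its risk over realizable $\p^*$.

\begin{theorem}\label{th-tree}
Let $c:\{\pm1\}^r\to\{0,1\}$ and $s=\lfloor d/(2r)\rfloor\ge2$. Every learner from expectations with error at most $1/8$ on $\C_d(c)$ satisfies
\begin{equation}\label{lower}
m+1\ge\frac1{480}\,s^{D(c)^{1/6}/4}.
\end{equation}
If $c$ is the conjunction of $r$ attributes, $D(c)^{1/6}$ can be replaced by $\sqrt r$. Conversely, $\Phi_{D(c)}$ has at most $2(d+1)^{D(c)}$ components and gives maximum entropy zero for every realizable distribution.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd-tree}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th-tree} quantifies the difference between two types of uncertainty sets in \cite{MSP}. For linearly separable data, the expectations of $\Phi_1$ together with the instances' marginal determine the distribution. Indeed, the true labels are the only ones that maximize the correlation with a separating affine function. Without that marginal, every feature mapping needs $2^{\Omega(\sqrt d)}$ components, because conjunctions and their negations are linearly separable.
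\end{remark}

\subsection{Characterization for symmetric families}
A family $\C$ of Boolean functions, with any numbers of attributes, is \emph{symmetric} if it contains $\C_d(c)$ for every $c\in\C$ on $r$ attributes and every $d\ge r$. Linear classifiers, decision lists, and decision trees of a given size are examples. Let $\C_d$ be the members of $\C$ on $d$ attributes.

A \emph{non-adaptive statistical query algorithm} draws, possibly at random, $q$ functions $\X\times\Y\to[-1,1]$. It receives their expectations with arbitrary errors of size at most $\tau$, and then outputs a rule \cite{Kea,KLNRS}.

\begin{corollary}\label{cor}
For a symmetric family $\C$, the following are equivalent.
\begin{enumerate}
\item Each $\C_d$ has a learner from $d^{O(1)}$ expectations with error at most $1/8$.
\item Each $\C_d$ has a non-adaptive statistical query algorithm with $q,1/\tau\le d^{O(1)}$ and expected risk at most $1/16$ on all realizable distributions.
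\item There is a constant $k$ such that $D(c)\le k$ for all $d$ and all $c\in\C_d$.
\item There is a constant $k$ such that, for all $d$, $n$, $\delta$, and every distribution $\p^*$, with probability at least $1-\delta$
$$R_{0\text{-}1}(\h_{k,n})\le H_{0\text{-}1}(\U_{k,n})\le\min_{c\in\C_d}R_{0\text{-}1}(c)+2^{k+1}\lambda_n.$$
\end{enumerate}
The equivalence also holds with $2^{(\log d)^{O(1)}}$ in place of $d^{O(1)}$ and $k=(\log d)^{O(1)}$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apd-cor}.
\end{IEEEproof}

Closure under negation cannot be omitted, since conjunctions alone are learnable by non-adaptive statistical queries \cite{Kea,ENP}.

\subsection{Relationship with existing techniques}
The closest lower bounds are those in \cite{DanF,DagF,ENP}. The margin condition in \cite{DanF} is necessary for learning from non-adaptive queries, and \cite{DagF} shows that it is not sufficient. Corollary~\ref{cor} gives a necessary and sufficient condition for symmetric families. By the polynomial equivalence in \cite{KLNRS}, such queries correspond to non-interactive local privacy, so the corollary also answers for these families the question on noiseless learning in \cite{ENP}. The use of two competing copies of a labeling in Appendix~\ref{apd-tree} comes from \cite{DagF}. One-sided surrogate losses with bounded norm appear in \cite{ENP}.

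Theorem~\ref{th-opt} is analogous to the optimality of the Sherali--Adams hierarchy among linear relaxations \cite{CLRS}. That result uses nonnegative factorizations, whereas certificates only give nonnegative matrices of low ordinary rank. The orthonormal families in Lemma~\ref{lem-transfer} are those of the pattern matrix method \cite{She}. The weights are a capped form of Sinkhorn scaling \cite{Sin}, and rescaling is also the basis of the sign-rank bounds in \cite{For,RS}. The tree in Appendix~\ref{apd-prop} is in the spirit of regularity lemmas for polynomial threshold functions \cite{DSTW}.

The combinatorial step of Theorem~\ref{th-tree} builds on the block sensitivity arguments in \cite{Nis,NS,BBCMW}. The use of minimum block sensitivity, and of conjunctions to bound the size of minimal blocks, follows \cite{KKWY}.

\section{Discussion}
Table~\ref{tab} summarizes the results. In each setting, marginals of constant order do as well as any feature mapping of polynomial size. Hence, in these settings a better mapping must be superpolynomial, or must use information on where the relevant attributes are. Such information can come from prior knowledge or from the training samples. In particular, the results do not limit the implementation in \cite{MSP} that selects thresholds and constraints from the training data.

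\begin{table}[h]
\caption{Order of the marginals that match $d^\kappa$ arbitrary features when $r\le d^{1/5}$}\label{tab}
\centering
\begin{tabular}{lllll}\toprule
Result&Distribution&Entropy&Competitor&Order\\\midrule
Theorem~\ref{th-opt}&Smoothed instances, any labels&General&Maximum entropy&$(2\kappa)^{O(\kappa)}$\\
Theorem~\ref{th-floor}&$\p(z,y)\ge d^{-O(1)}2^{-r}$&General&Maximum entropy&$O(\kappa)$\\
Theorem~\ref{th-tree}&Any instances, deterministic labels&0-1&Any method&$O(\kappa^6)$\\\bottomrule
\end{tabular}
\end{table}

Several questions remain. We do not know whether Theorem~\ref{th-opt} holds without smoothing, or with an order polynomial in $\kappa$, and its threshold $d_0$ is large. The exponents in the two bounds of Theorem~\ref{th-tree} are polynomially related but not equal. Finally, the results concern information and sample size; they do not give an efficient algorithm for the optimization over all instances that defines an MRC.

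\section{Conclusion}
Low-order marginals are optimal constraints for maximum entropy classification of smoothed distributions with unknown relevant attributes, even against exact expectations of unbounded features. Without assumptions on the instances, the symmetric families that can be learned from polynomially many expectations are exactly those of bounded decision tree depth. MRCs learn all of them with performance guarantees, so for these families no other use of fixed expectations extends the reach of the maximum entropy principle.

\appendices
\section{Proof of Proposition~\ref{prop}}\label{apd-prop}
The proof uses the following anti-concentration inequality.
\begin{lemma}[{\cite[Theorem~1.6]{MNV}}]\label{lem-mnv}
There is an absolute constant $B$ with the following property. Let $P$ be a multilinear polynomial of degree $j\ge1$ in independent uniform signs. Suppose that $b_0\ge2$ pairwise disjoint sets of size $j$ have coefficients of magnitude at least $1$. Then $P$ lies in any given interval of length $1$ with probability at most $Bj^{4/3}\sqrt{\log b_0}\,b_0^{-1/(4j+1)}$.
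\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
It suffices to prove the result with $3\epsilon$ in place of $\epsilon$. Set
$$a=\kappa+1,\qquad T=s^{12a},\qquad\Lambda=s^{1/3},\qquad J=24a.$$
Choose $b_0=(J/\epsilon)^{O(J)}$ so that the bound in Lemma~\ref{lem-mnv} is at most $\epsilon/2$ for all $j\le J$, and let $b=\lceil2b_0/(\epsilon\rho^J)\rceil$. Throughout, $s$ is large in terms of $\kappa,\rho,\epsilon$. Conditioning $\pi$ on a subcube leaves a $\rho$-smoothed distribution on its free coordinates.

We partition $\Z$ by a decision tree built in rounds. To process a subcube $Q$, take $g$ from Lemma~\ref{lem-transfer}.

\emph{Step 1: subcubes with small mean.} If $\widehat g(\emptyset)\le T/s$, we make $Q$ a leaf and call it \emph{regular}. By \eqref{tail}, $|g-g^{\le26a}|\le1/s$. Hence, $f_Q=g^{\le26a}+3/s$ satisfies
\begin{equation}\label{regular}
\Fl\le f_Q\le\Fu+4/s\ \text{ on }Q,\qquad\|f_Q\|\le s^{13a-1}+1.
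\end{equation}

\emph{Step 2: subcubes with large mean.} Otherwise, let $u=g/\widehat g(\emptyset)$. For a function $v$ on a subcube, define the weights $W_v(S)=\Lambda^{|S|}|\widehat v(S)|$. By \eqref{transfer},
\begin{equation}\label{u}
0\le u\le s\Fu/T,\qquad W_u(\emptyset)=1,\qquad W_u(S)\le s^{a-|S|/6}.
\end{equation}
If $v'$ is obtained from $v$ by fixing a set $I$ of coordinates and $S\cap I=\emptyset$, then
\begin{equation}\label{restrict}
\Lambda^{|S|}|\widehat{v'}(S)-\widehat v(S)|\le\sum_{\emptyset\ne A\subseteq I}\Lambda^{-|A|}W_v(S\cup A)\le\frac14\max_{S'\supsetneq S}W_v(S')
\end{equation}
because $(1+1/\Lambda)^r-1\le\exp(s^{-1/12})-1\le1/4$.

Let $S_0$ maximize $W_u$. Then $W_u(S_0)\ge1$, and \eqref{u} gives $|S_0|\le6a$. By \eqref{restrict}, after any fixing of the other coordinates, the coefficient of $S_0$ has magnitude at least $\frac34\Lambda^{-6a}=\frac34s^{-2a}$. Some assignment of $S_0$ must then give $u\ge\frac34s^{-2a}$. Each assignment has conditional probability at least $(\rho/2)^{|S_0|}$, so
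\begin{equation}\label{survive}
\pi\big(u\ge\tfrac34s^{-2a}\,\big|\,Q\big)\ge\gamma:=(\rho/2)^{6a}.
\end{equation}

\emph{Step 3: splitting $Q$.} We split $Q$ in stages $t=0,1,\ldots$, using the thresholds $\theta_t=2^ts^{-3a}$. At stage $t$, let $v$ be the restriction of $u$ to the current subcube $Q'$. Call $S$ \emph{heavy} if $W_v(S)\ge\theta_t$, and let $j$ be the largest size of a heavy set.
\begin{itemize}
\item If there is no heavy set, stop and call $Q'$ \emph{open}.
\item If $j=0$, or if there are $b$ disjoint heavy sets of size $j\ge1$, stop and call $Q'$ \emph{closed}.
\item Otherwise, query the union of a maximal family of disjoint heavy sets of size $j$, and go to stage $t+1$ in each resulting subcube.
\end{itemize}
In the last case, no remaining set of size at least $j$ was heavy, and neither were its supersets. By \eqref{restrict}, its new weight is less than $\frac54\theta_t\le\theta_{t+1}$. Hence, $j$ decreases at each stage. Initially $j\le J$ by \eqref{u}, so there are at most $J$ stages with queries, and at most $bJ^2$ queries along each path.

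On an open subcube, \eqref{restrict} with $S=\emptyset$ gives $u\le\frac54\theta_J<\frac34s^{-2a}$. By \eqref{survive}, the open subcubes have total probability at most $1-\gamma$ given $Q$.

\emph{Step 4: closed subcubes.} We claim that every closed $Q'$ satisfies
\begin{equation}\label{closed}
\pi\big(v\le\tfrac18\theta_t\Lambda^{-j}\,\big|\,Q'\big)\le\epsilon.
\end{equation}
If $j=0$, then \eqref{restrict} gives $v\ge\frac34\theta_t$ on all of $Q'$.

If $j\ge1$, reveal which free coordinates are resampled by the smoothing. Each of the $b$ heavy sets is entirely resampled with probability $\rho^j$, independently of the others. The expected number of such trials needed for $b_0$ successes is at most $b_0\rho^{-J}$. By Markov's inequality, at least $b_0$ of the sets are entirely resampled, except with probability $\epsilon/2$.

Take the first $b_0$ of them and condition on all coordinates outside their union. What remains is a function $v'$ of $b_0j$ independent uniform signs. By \eqref{restrict}, the chosen sets have coefficients of magnitude at least $\frac34\theta_t\Lambda^{-j}$, and
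$$|v'-(v')^{\le j}|\le2^{b_0J}\cdot\tfrac54\theta_t\Lambda^{-j-1}\le\tfrac18\theta_t\Lambda^{-j}.$$
On the event in \eqref{closed}, the polynomial $(v')^{\le j}$ therefore lies in a fixed interval of length at most $\frac12\theta_t\Lambda^{-j}$. After rescaling, Lemma~\ref{lem-mnv} bounds this probability by $\epsilon/2$, which proves \eqref{closed}.

Outside the event in \eqref{closed} we have $u\ge s^{-11a}/8$, and \eqref{u} gives $\Fu\ge s^{a-1}/8\ge1$. Hence, $\pi(\Fu<1\,|\,Q')\le\epsilon$.

\emph{Step 5: the polynomial.} The first round processes $\Z$. Regular and closed subcubes become leaves. Each open subcube is processed in the next round, with a new application of Lemma~\ref{lem-transfer}. After $N=\lceil\gamma^{-1}\log(1/\epsilon)\rceil$ rounds, the open subcubes have total probability at most $\epsilon$, and we make them leaves. The tree has depth at most $NbJ^2$.

Let $f=f_Q$ on each regular leaf $Q$, and $f=1$ on the other leaves. Then $f\ge\Fl$ everywhere. By \eqref{regular} and Step~4,
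$$\E_\pi(f-\Fu)_+\le4/s+\epsilon+\epsilon\le3\epsilon.$$
The indicator of a leaf has norm $1$ and degree at most $NbJ^2$. Therefore, $f$ has degree at most $NbJ^2+26a=(2\kappa/(\rho\epsilon))^{O(\kappa)}$, and $\|f\|\le2^{NbJ^2}(s^{13a-1}+1)\le s^{26\kappa}$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th-opt} and~\ref{th-floor}}\label{apd-opt}
Both proofs use the following lemma.
\begin{lemma}\label{lem-reduce}
Let $d=rs$, $\epsilon\in(0,1]$, and $M=M(\epsilon)$. For any $\Phi$ and $\p$ there are nonnegative matrices $F_y$, $y\in\Y$, of rank at most $m+1$ such that
\begin{equation}\label{value}
M\sum_{z,y}\p(z,y)\Fu_y(z)\le\overline H_\ell(\Phi,\p)+\epsilon.
\end{equation}
In addition, if $f_y\ge\Fl_y$ on $\Z$ for all $y$, then $f(x,y)=Mf_y(w(x))+\epsilon$ is a certificate for every placement $w$.
\end{lemma}
\begin{IEEEproof}
A uniform placement is a uniform grouped placement for a uniformly random grouping of the attributes. Fix a grouping for which the average of $H_\ell(\U_\Phi(\p_w))$ over $w\in\W$ is at most $\overline H_\ell(\Phi,\p)$.

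For each $w\in\W$, choose in \eqref{dual} a certificate $f_w$ within $\epsilon$ of the infimum for $\p_w$, with rule $\h_w$. Set $F_y(w,x)=f_w(x,y)/M$. The rows of $F_y$ are affine combinations of the components of $\Phi(\cdot,y)$, which bounds its rank. The left side of \eqref{value} equals the average of $\E_{\p_w}f_w$ over $\W$, which proves \eqref{value}.

Let $\h'_w$ be obtained from $\h_w$ through \eqref{trunc}, and let $\h(\cdot|z)=\E\{\h'_w(\cdot|x)\,|\,w(x)=z\}$. By convexity,
$$L(\h(\cdot|z),y)\le M\Fl_y(z)+\epsilon\le Mf_y(z)+\epsilon.$$
Composing $\h$ with any placement gives the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-opt}]
We prove the result with $4\epsilon$ in place of $\epsilon$. Let $s=d/r\ge d^{4/5}$. Then $r\le s^{1/4}$ and, for large $d$, $m+1\le s^{2\kappa}$. Apply Proposition~\ref{prop} to each $F_y$ of Lemma~\ref{lem-reduce}, with exponent $2\kappa$, accuracy $\epsilon/(M|\Y|)$, and $\pi$ the marginal of $\p$ on $\Z$. The resulting certificate $f$ has degree at most $k$. Since $\p(z,y)\le\pi(z)$,
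$$\E_{\p_w}f\le M\sum_{z,y}\p(z,y)\Fu_y(z)+M\sum_y\E_\pi(f_y-\Fu_y)_++\epsilon\le\overline H_\ell(\Phi,\p)+3\epsilon.$$
Moreover, $\sum_y\|f(\cdot,y)\|\le|\Y|(Md^{52\kappa}+1)$ and $m_k\le|\Y|2^d$. For suitable $C$ and $d_0$, the last term in \eqref{finite} is thus at most $\epsilon$, and \eqref{finite} gives the result.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-floor}]
We prove the result with $5\epsilon$ in place of $\epsilon$. By \eqref{trunc}, every entropy is at most $M+\epsilon$. Hence, \eqref{value} shows that each $\Fu_y$ has mean at most $3/\beta$ under the uniform distribution.

Apply Lemma~\ref{lem-transfer} to $F_y$ with $Q=\Z$ and $T=6M/(\beta\epsilon)$. This gives $\Fl_y-\epsilon/M\le g_y\le\Fu_y$. With $C'=12M^2/\epsilon^2$, \eqref{tail} gives $|g_y-g_y^{\le k}|\le\epsilon/M$. Therefore, $f_y=g_y^{\le k}+2\epsilon/M$ lies between $\Fl_y$ and $\Fu_y+3\epsilon/M$. The certificate of Lemma~\ref{lem-reduce} then has degree at most $k$ and expectation at most $\overline H_\ell(\Phi,\p)+5\epsilon$, and \eqref{dual} completes the proof.
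\end{IEEEproof}

\section{Proof of Theorem~\ref{th-tree}}\label{apd-tree}
We say that $\Phi$ \emph{resolves} a set of labelings if any two realizable distributions with $\E_{\p_1}\Phi=\E_{\p_2}\Phi$ satisfy
\begin{equation}\label{resolve}
\min_\h\{\ell(\h,\p_1)+\ell(\h,\p_2)\}\le1/4.
\end{equation}
The mapping of a learner with error at most $1/8$ has this property, because the learner returns the same rule for both distributions. We prove \eqref{lower} for every $\Phi$ that resolves $\C_d(c)$.

A \emph{minor} of $c$ is obtained by substituting for each variable a constant, a new variable, or the negative of a new variable; new variables may be repeated. A block $B$ is \emph{sensitive} at $z$ if $c(z^B)\ne c(z)$. The \emph{block sensitivity} at $z$ is the largest number of disjoint sensitive blocks.

\begin{lemma}\label{lem-bs}
Suppose that $\Phi$ resolves $\C_d(c)$, and let $k=\lfloor2\log_s(480(m+1))\rfloor$. Then every nonconstant minor of $c$ has, for each label, an input with that label and block sensitivity at most $4k^2$.
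\end{lemma}
\begin{IEEEproof}
Since $\C_d(c)=\C_d(1-c)$, it suffices to treat label $1$. Let $e$ be a nonconstant minor on $r'$ variables. Consider instances $(x,x')$ with $x,x'\in\{\pm1\}^{r's}$ and, for grouped placements $w,w'$, the labelings
$$c_1(x,x')=e(w(x)),\qquad c_2(x,x')=1-e(w'(x')).$$

These labelings are resolved by a mapping with $m$ components. To see this, map $x$ to $r$ groups of $s$ attributes. Group $i$ copies the group of the variable substituted for the $i$-th variable of $c$, or is all ones if a constant was substituted. Do the same with $x'$, and set any remaining attributes to one. Each $c_1$ and $c_2$ is the composition of this map with a member of $\C_d(c)$. Composing $\Phi$, and the rules in \eqref{resolve}, with the same map proves the claim. We keep the name $\Phi$ for the new mapping.

\emph{Step 1: duality.} Fix $w,w'$. The pairs $(\p_1,\p_2)$ labeled by $c_1,c_2$ with equal expectations form a polytope. It is nonempty because $c_1$ and $c_2$ agree at some instance. By the minimax theorem, one rule $\h$ has $\ell(\h,\p_1)+\ell(\h,\p_2)\le1/4$ on the whole polytope. By linear programming duality there is $\boldsymbol\mu$ such that, with $v=(x,x')$,
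$$\max_{v,\;y=c_1(v)}\{\ell(\h,(v,y))-\boldsymbol\mu^{\mathrm T}\Phi(v,y)\}+\max_{v,\;y=c_2(v)}\{\ell(\h,(v,y))+\boldsymbol\mu^{\mathrm T}\Phi(v,y)\}\le1/4.$$
Choose $\nu$ so that both maxima are at most $1/8$ when $\boldsymbol\mu^{\mathrm T}\Phi$ is replaced by $\phi=\boldsymbol\mu^{\mathrm T}\Phi+\nu$. Define $F_0(v)=1/8-\phi(v,0)$ and $F_1(v)=1/8+\phi(v,1)$. Then
\begin{align*}
e(w'(x'))=1&\ \Rightarrow\ F_0(v)\ge\h(1|v),&e(w(x))=0&\ \Rightarrow\ F_0(v)\le1/4,\\
e(w(x))=1&\ \Rightarrow\ F_1(v)\ge\h(0|v),&e(w'(x'))=0&\ \Rightarrow\ F_1(v)\le1/4.
\end{align*}

\emph{Step 2: a nonnegative matrix.} Fix $z^*$ with $e(z^*)=1$. Draw $(w,x)$ and $(w',x')$ independently and uniformly subject to $w(x)=w'(x')=z^*$. Then $\min\{F_0,1\}+\min\{F_1,1\}\ge1$, so one of the two terms has mean at least $1/2$.

Suppose it is the first; the other case is the same with the two copies exchanged. Fix $(w',x')$ for which its conditional mean is at least $1/2$, and regard $F_0$ as a matrix $F(w,x)$ over all $w$ and $x$. This matrix is nonnegative and has rank at most $m+1$. It satisfies $\Fu\le1/4$ on $e^{-1}(0)$ and $\Fl(z^*)\ge1/2$.

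\emph{Step 3: the maximizer.} Take $g$ from Lemma~\ref{lem-transfer}, on the whole cube, with $T=10$. Let $g$ attain its maximum $\Gamma$ at $z$. From $\Gamma\ge g(z^*)\ge1/2-\Gamma/5$ we get $\Gamma\ge5/12$. Hence, $e(z)=1$, and each sensitive block $B$ at $z$ satisfies $g(z)-g(z^B)\ge\Gamma-1/4\ge2\Gamma/5$.

By \eqref{tail}, $P=g^{\le k}$ satisfies $|P-g|\le1/48\le\Gamma/20$. Thus, the values of $P$ lie in an interval of length $11\Gamma/10$, and $P(z)-P(z^B)\ge3\Gamma/10$.

Take $b$ disjoint sensitive blocks at $z$, and reverse each independently with probability $t$. The expectation of $P$ is a polynomial in $t\in[0,1]$ of degree at most $k$, with values in the same interval. Its derivative at zero has magnitude at least $3b\Gamma/10$. Markov's inequality for polynomials bounds this derivative by $11k^2\Gamma/10$, so $b\le4k^2$.
\end{IEEEproof}

\begin{lemma}\label{lem-depth}
Let $b\ge0$ be an integer. Suppose that every nonconstant minor of $c$ has, for each label, an input with that label and block sensitivity at most $b$. Then $D(c)\le b^3$.
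\end{lemma}
\begin{IEEEproof}
If a minor takes some value at exactly one input, then it has at most $b$ variables, because every variable is sensitive at that input.

Let $e$ be a nonconstant restriction of $c$, and take $z$ with $e(z)=1$ and block sensitivity at most $b$. Every minimal sensitive block $B$ at $z$ has size at most $b$, since fixing the variables outside $B$ as in $z$ leaves a function that is zero only at $z^B$. The union $I$ of a maximal disjoint family of minimal sensitive blocks therefore has size at most $b^2$. Every input that agrees with $z$ on $I$ has value $1$; otherwise, the family could be extended.

The decision tree queries $I$ and repeats this step while the restriction is nonconstant. Suppose that it is still nonconstant after $b$ steps, which queried $I_1,\ldots,I_b$. Take inputs $z^0,z^1$ consistent with the answers and with values $0,1$. For $t\le b$, let $B_t\subseteq I_t$ be the set where the answers differ from the input chosen at step $t$. This set is nonempty because the restriction did not become constant. Let $B_{b+1}$ be the set where $z^0$ and $z^1$ differ.

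These $b+1$ blocks are disjoint. Reverse any nonempty collection of them in $z^0$, and let $B_t$ be the first one reversed. If $t\le b$, the result agrees with the answers on $I_1,\ldots,I_{t-1}$ and with the input chosen at step $t$ on $I_t$, so it has value $1$. If $t=b+1$, the result is $z^1$. We obtain a minor with $b+1$ variables and a single zero, which is a contradiction. Hence, the tree stops within $b$ steps.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-tree}]
Lemmas~\ref{lem-bs} and~\ref{lem-depth} give $D(c)\le64k^6$, so $480(m+1)\ge s^{k/2}\ge s^{D(c)^{1/6}/4}$. The only input with label $1$ of a conjunction has block sensitivity $r$, so in that case Lemma~\ref{lem-bs} gives $k\ge\sqrt r/2$.

For the converse, let $c'\in\C_d(c)$ give the labels. The certificate $f(x,y)=\I\{c'(x)\ne y\}$ has expectation zero. For each $y$, it is a sum of indicators of leaves of a tree of depth $D(c)$. Hence, it has degree at most $D(c)$, and \eqref{dual} gives the result.
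\end{IEEEproof}

\section{Proof of Corollary~\ref{cor}}\label{apd-cor}
\begin{IEEEproof}
Suppose that 3) holds. For $c\in\C_d$, the certificate $f(x,y)=\I\{c(x)\ne y\}$ has degree at most $k$ and $\sum_y\|f(\cdot,y)\|\le2^k$. Then \eqref{finite} gives 4). The same argument, with the answers to the queries $\Phi_k$ in place of the sample averages and $\tau=2^{-k-5}$ in place of $\lambda_n$, gives 2).

Suppose that 4) holds and $\p^*$ is realizable. We have $\U_{\Phi_k}(\p^*)\subseteq\U_{k,n}$ whenever $\p^*\in\U_{k,n}$. Taking $\delta<1/2$ and $n\to\infty$ gives $H_{0\text{-}1}(\U_{\Phi_k}(\p^*))=0$, which implies 1).

We next show that 2) provides a resolving mapping of polynomial size, as 1) does. Let $\p_1,\p_2$ be realizable and violate \eqref{resolve}. If the expectations of all $q$ queries differ by at most $\tau$, the algorithm can be given the same answers in both cases, and the sum of its two risks then exceeds $1/4$. This event must have probability at most $1/2$. Hence, a uniformly chosen query $\phi$ of the algorithm satisfies
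\begin{equation}\label{sep}
\E_\phi(\E_{\p_1}\phi-\E_{\p_2}\phi)^2\ge\tau^2/(2q).
\end{equation}
By Hoeffding's inequality and a union bound, there are $m=O(dq^2/\tau^4)$ queries $\phi_1,\ldots,\phi_m$ such that
$$\Big|\frac1m\sum_{i=1}^m\phi_i(v)\phi_i(v')-\E_\phi\{\phi(v)\phi(v')\}\Big|\le\frac{\tau^2}{16q}\quad\text{for all }v,v'\in\X\times\Y.$$
Since $\sum_v|\p_1(v)-\p_2(v)|\le2$, averaging over these queries changes the left side of \eqref{sep} by at most $\tau^2/(4q)$. Every pair that violates \eqref{resolve} therefore has different expectations of $\Phi=(\phi_1,\ldots,\phi_m)$, so $\Phi$ resolves $\C_d$.

Finally, suppose that each $\C_d$ is resolved by a mapping with $m(d)$ components. For $c\in\C_r$, take $d=4r^2$, so that $s=2r$ and $\C_d(c)\subseteq\C_d$. Appendix~\ref{apd-tree} gives
$$D(c)\le\big(4\log_{2r}(480(m(4r^2)+1))\big)^6.$$
The right side is bounded if $m(d)=d^{O(1)}$, and is $(\log r)^{O(1)}$ if $m(d)=2^{(\log d)^{O(1)}}$. Thus, each of 1) and 2) implies 3). The other implications above also hold with $k=(\log d)^{O(1)}$, which proves both forms of the equivalence.
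\end{IEEEproof}

\end{document}
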